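\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\wsp}[1]{\mathrm{WSP}_{#1}}

\begin{document}

\title{Workflow Satisfiability and Separation of Duty\\ in Sparse User Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Workflow constraints may refer to relationships between users, such as who reports to whom, and they usually include separation of duty.
The satisfiability of a workflow with $k$ steps and $n$ users can be decided in time $2^k n^{O(1)}$ if each constraint requires two users to be equal or to be different, and is W[1]-hard for arbitrary relations.
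We study the case in which a fixed number of relations form a sparse network, and each constraint requires the users of two steps to be equal, different, related or unrelated.
For every class of networks of polynomial expansion, we decide satisfiability in time $2^{O(k\log\log k)}n^{O(1)}$.
The factor $\log\log k$ is necessary: under the Exponential Time Hypothesis, it cannot be reduced for a class of linear expansion that models matrix organizations.
For classes that exclude a fixed minor, our algorithm runs in time $2^{O(k)}n^{O(1)}$.
If arbitrary constraint expressions are allowed, the optimal exponent over classes of polynomial expansion is $\Theta(k\log k)$, under the same hypothesis.
\end{abstract}

\section{Introduction}

A workflow management system has to find a user for each step of a business process.
Its choices are limited by an authorization policy, and also by rules that concern several steps at once.
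When a purchase order is processed, for example, the order may have to be approved by a manager of the person who raised it, the payment may have to be approved by someone who does not report to that manager, and the goods may have to be signed for by two different people.
The {\sc Workflow Satisfiability Problem} (WSP) asks whether all such requirements can be met.

The number $k$ of steps is usually far smaller than the number $n$ of users, so the important question is how the running time depends on $k$.
Rules of the third kind above, known as separation-of-duty constraints, can be handled in time $2^kn^{O(1)}$~\cite{CGY}.
The first two rules refer to the structure of the organization, and WSP is W[1]-hard if that structure is arbitrary~\cite{WL}.
Crampton and Gutin~\cite{CG} developed constraint expressions as a common language for such rules.
They observed that it was unclear whether the fast methods extend to any relations beyond equality, inequality and equivalence.

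Relations such as ``reports to'' are sparse, and much is known about finding patterns in sparse graphs.
Separation of duty, however, refers to the complete graph on the users.
If it is imposed on no pair of steps, we have a homomorphism problem; if it is imposed on every pair, we have a subgraph isomorphism problem.
A workflow imposes it on an arbitrary set of pairs.
The usual remedy is to guess which steps share a user, which costs $2^{\Theta(k\log k)}$.
We know of no better bound in the literature, even for planar networks.

In this paper, we determine the true cost for networks of \emph{polynomial expansion}.
These include trees, planar graphs, all classes that exclude a minor and, more generally, all subgraph-closed classes with separators of size $O(n^{1-\varepsilon})$~\cite{DN}.
The answer lies strictly between $2^{O(k)}$ and $2^{\Theta(k\log k)}$.
For a fixed number of relations, we prove the following.
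\begin{itemize}
\item If each constraint concerns two steps, WSP can be solved in time $2^{O(k\log\log k)}n^{O(1)}$ on every class of polynomial expansion, and in time $2^{O(k)}n^{O(1)}$ on every class that excludes a minor (Section~\ref{sec:alg}).
\item Under the Exponential Time Hypothesis (ETH), there is a class of linear expansion on which time $2^{o(k\log\log k)}n^{O(1)}$ is impossible, even with only one symmetric relation and separation of duty (Section~\ref{sec:lower}).
\item Arbitrary constraint expressions can be handled in time $2^{O(k\log k)}n^{O(1)}$ on every class of polynomial expansion (Section~\ref{sec:apps}). Under ETH, this is optimal for the class just mentioned, as soon as a step may be bound to one of several others (Section~\ref{sec:lower}).
\end{itemize}

Informally, the factor $\log\log k$ arises as follows.
Any solution can be cut into balanced parts by removing some users who together perform at most $k/\log k$ steps, and a further $(\log k)^{O(1)}$ users who may perform many.
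Recording which of the latter performs a given step takes $O(\log\log k)$ bits.
Our lower bound shows that these bits are really needed.
The main difficulty in the algorithm is to find the cuts without knowing the solution, when $n$ may be exponential in $k$.

Section~\ref{sec:background} contains definitions and three lemmas about sparse graphs, whose proofs are in the appendix.
Sections~\ref{sec:alg}--\ref{sec:apps} contain our results.
Related work and open questions are discussed in Section~\ref{sec:conclusion}.

\section{Background}\label{sec:background}

We write $[m]$ for $\{1,\dots,m\}$, and take logarithms to base $2$.
For a set $Y$ of vertices in a graph, $N(Y)$ is the set of vertices outside $Y$ that have a neighbor in $Y$.

\subsection{The Workflow Satisfiability Problem}

We follow the terminology of~\cite{CG}.
An instance has a set $S$ of $k$ steps, a set $U$ of $n$ users, an authorization relation $A\subseteq S\times U$, and $c$ constraints.
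A \emph{plan} is a function $\pi:S\to U$, and a \emph{partial plan} is a function from a subset of $S$ to $U$.
Either is \emph{authorized} if $(s,\pi(s))\in A$ throughout its domain.

A \emph{constraint} is a triple $(\rho,S',S'')$, where $\rho\subseteq U\times U$ and $S',S''$ are nonempty sets of steps.
It is satisfied if $(\pi(s'),\pi(s''))\in\rho$ for some $s'\in S'$ and $s''\in S''$.
It has \emph{Type 1} if both sets are singletons, \emph{Type 2} if at least one is, and \emph{Type 3} in general; we omit the braces around singletons.
A \emph{constraint expression} is a Boolean combination of Type 1 constraints.
WSP asks for a \emph{valid} plan, that is, an authorized plan that satisfies every constraint.

\begin{Def}
The \emph{network} of relations $\rho_1,\dots,\rho_t\subseteq U\times U$ is the simple graph on $U$ in which distinct users $u,v$ are adjacent if $(u,v)$ or $(v,u)$ belongs to some $\rho_j$.
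For a graph class $\HH$, the problem $\wsp{i}(\HH)$ is WSP with constraints of Type at most $i$ over the relations
\[ =,\quad \ne,\quad \rho_1,\dots,\rho_t,\quad \overline{\rho_1},\dots,\overline{\rho_t}, \]
where $\overline{\rho}$ is the complement of $\rho$.
The relations $\rho_j$ are part of the input, their network belongs to $\HH$, and $t$ is a fixed constant.
\end{Def}

Note that nothing is assumed about $A$, or about which pairs of steps are constrained.

\subsection{Sparse Networks}\label{sec:sparse}

A \emph{depth-$d$ minor} of a graph $H$ is a simple graph obtained from a subgraph of $H$ by contracting disjoint connected \emph{branch sets} of radius at most $d$.
The largest ratio of edges to vertices in such a minor is denoted by $\nabla_d(H)$.
A class has \emph{polynomial expansion} if $\nabla_d(H)$ is bounded by a single polynomial in $d$ for all its members.
If the class excludes a fixed minor, the bound can be taken to be a constant~\cite{NO}.

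Until the end of Section~\ref{sec:alg}, $\HH$ is a fixed class of polynomial expansion, which we may assume to be closed under subgraphs.
Hidden constants may depend on $\HH$ and $t$.
We put
\[ \kappa=\begin{cases}1&\text{if $\HH$ excludes a minor,}\\ \log\log k&\text{otherwise.}\end{cases} \]

\begin{Lem}\label{lem:cover}
Given $H\in\HH$ with $n\ge2$ vertices and an integer $k$, we can find in time polynomial in $n$ and $k$ a list of $O(k\log n)$ induced subgraphs, each with a tree decomposition of width $(k+\log n)^{O(1)}$, such that every set of at most $k$ vertices lies in one of them.
\end{Lem}

Given a vertex set $Z'$, we say that $u\notin Z'$ \emph{sees} $z\in Z'$ \emph{within distance $d$} if some path of length at most $d$ from $u$ to $z$ meets $Z'$ only in $z$.

\begin{Lem}\label{lem:closure}
Let $d\ge1$ and $p\ge\max\{2,2\nabla_{2d}(H)\}$ be integers.
Given $Z\subseteq V(H)$, we can find in polynomial time a set $Z'\supseteq Z$ with $|Z'|\le(2dp+1)|Z|$, and sets $\Gamma(z)\subseteq Z'$ of size $(dp)^{O(1)}$ for $z\in Z'$, with the following property.
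If $D$ is a nonempty set of vertices of $Z'$, all seen within distance $d$ by one vertex $u\notin Z'$, then $|D\cap Z|<p$ and $D\subseteq\Gamma(z)$ for some $z\in D$.
\end{Lem}

\begin{Lem}\label{lem:order}
Let $\tau=(\log k)^{O(1)}$ be a positive integer and let $k$ be sufficiently large.
Let $I\in\HH$ have positive integer vertex weights $w$ with sum at most $k$.
Then $V(I)$ can be ordered so that, for every prefix $P$, we can write $N(P)=X\cup\{v_1,\dots,v_m\}$ with
\begin{equation}\label{eq:cut}
w(X)\le k/\tau,\qquad m\le k/\tau,\qquad \sum_{j=1}^m w(v_j)\log(j+1)=O(\kappa k).
\end{equation}
In particular, $|N(P)|\le2k/\tau$.
\end{Lem}

We also use two standard facts about a rooted tree decomposition of $H$; see, for example,~\cite{FLMS} for the second.
\begin{itemize}
\item[(T1)] For $R\subseteq V(H)$ and $\ell\ge1$, we can find at most $\ell$ bags whose deletion leaves no component with more than $|R|/\ell$ vertices of $R$.
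\item[(T2)] Given a nonempty set $Z$, mark one bag containing each vertex of $Z$, and close the marked set under lowest common ancestors.
Then at most $2|Z|$ bags are marked.
After their deletion, the neighborhood of each remaining component is covered by two marked bags.
\end{itemize}

\subsection{Parameterized Complexity}

A \emph{perfect hash family} is a set of colorings $U\to[k]$ such that each set of at most $k$ users is colored injectively by one of them.
Such a family can be listed in time $2^{O(k)}n^{O(1)}$~\cite{AYZ,NSS}.

ETH implies that satisfiability cannot be decided in time $2^{o(L)}$ for CNF formulas with $L$ variables and clauses in total, in which each clause has at most three literals~\cite{IPZ}.
By replacing each variable with a cycle of implications, we may assume that each variable has at most three occurrences.

\section{Solving WSP in Sparse Networks}\label{sec:alg}

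\begin{Thm}\label{thm:main}
If $\HH$ has polynomial expansion, then $\wsp{1}(\HH)$ can be solved deterministically in time $2^{O(k\log\log k)}(n+c)^{O(1)}$.
If $\HH$ excludes a minor, it can be solved in time $2^{O(k)}(n+c)^{O(1)}$.
Both bounds still hold if Type 3 constraints $(\ne,S',S'')$ are allowed.
\end{Thm}

The algorithm assembles a plan from parts, remembering for each part only the users assigned to the neighboring steps.
We call this information an interface.
We will construct a family of $2^{O(\kappa k)}n^{O(1)}$ interfaces, and show that if the instance is satisfiable then one particular valid plan can be assembled using only these.

\subsection{Simplifying the Instance}\label{sec:simplify}

We call the relations $=,\rho_1,\dots,\rho_t$, and the constraints that use them, \emph{positive}.
We first replace the complemented relations by positive ones and $\ne$.

The network has bounded degeneracy, so it can be oriented with all out-degrees at most some constant $\delta$.
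Let $e_0(u)=u$, and let $e_1(u),\dots,e_\delta(u)$ list the out-neighbors of $u$, padded with $u$.
Add a user $\bot$ who is authorized for no original step.
For each $\rho$ among the $\rho_i$ and their converses, and for $0\le j\le\delta$, define
\[ f_{\rho,j}(u)=\begin{cases}e_j(u)&\text{if }(u,e_j(u))\in\rho,\\ \bot&\text{otherwise.}\end{cases} \]
Then $(u,v)\in\rho$ if and only if $v=f_{\rho,j}(u)$ or $u=f_{\rho^{-1},j}(v)$ for some $j$.
We regard each $f_{\rho,j}$ as a new positive relation.
For each step $s$, add steps $s_{\rho,j}$, for which everyone is authorized, and constraints $(f_{\rho,j},s,s_{\rho,j})$.
The constraint $(\overline\rho,s,s')$ is now equivalent to the constraints $(\ne,s_{\rho,j},s')$ and $(\ne,s'_{\rho^{-1},j},s)$ for all $j$.

This multiplies $k$ and $t$ by constants.
It adds one vertex to the network, which increases each $\nabla_d$, and the order of the largest clique minor, by at most one.
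We may therefore assume that all constraints are positive or have the form $(\ne,S',S'')$.

Constraints that relate a step to itself can be absorbed into $A$.
Let $G$ be the graph on $S$ whose edges are the positively constrained pairs.
A valid plan maps the ends of each edge of $G$ to equal or adjacent users.
Call a set of steps \emph{eligible} if it does not contain $S'\cup S''$ for any constraint $(\ne,S',S'')$.
A plan $\pi$ satisfies these constraints exactly when every set $\pi^{-1}(u)$ is eligible.
Note that subsets of eligible sets are eligible.

By trying each subgraph in Lemma~\ref{lem:cover}, we may assume that the network $H$ comes with a rooted tree decomposition whose bags are nonempty and have size at most $\omega=(k+\log n)^{O(1)}$.
Routine dynamic programming gives the following.
\begin{itemize}
\item[(T3)] An instance on $H$ with $j$ steps can be solved in time $(\omega+2)^{O(j)}(n+c)^{O(1)}$.
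\end{itemize}
Indeed, at each bag we record whether each step is assigned to a particular user of the bag, is assigned to a user occurring only below the bag, or is unassigned.
No edge of $G$ may join steps of the last two kinds, and all constraints can be checked within bags.

If $\log n\ge k^2$, then $(\omega+2)^{O(k)}=2^{O(\sqrt{\log n}\log\log n)}$, so (T3) takes polynomial time.
If $k$ is bounded, so does exhaustive search.
Henceforth, we assume that $k$ is sufficiently large and that $\log n<k^2$.
Thus $\omega=k^{O(1)}$.

\subsection{Assembling Plans}\label{sec:states}

Fix a coloring $\psi:U\to[k]$.
A \emph{state} is a triple $(T,J,\beta)$, where $T\subseteq S$, $J\subseteq[k]$, and the \emph{interface} $\beta$ is a partial plan with domain $N_G(T)$.
The state is \emph{sound} if there is an authorized partial plan $\alpha:T\to\psi^{-1}(J)$ such that every $\alpha^{-1}(u)$ is eligible and $\alpha\cup\beta$ satisfies every positive constraint that involves a step of $T$.

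Starting from $(\emptyset,\emptyset,\emptyset)$, we derive states by two rules.
\begin{description}
\item[Join.] From $(T_1,J_1,\beta_1)$ and $(T_2,J_2,\beta_2)$, derive $(T_1\cup T_2,J_1\cup J_2,\beta_1\cup\beta_2)$.
We require that $T_1$ and $T_2$ are disjoint and nonadjacent in $G$, that $J_1\cap J_2=\emptyset$, and that $\beta_1$ and $\beta_2$ agree where both are defined.
\item[Add a user.] From $(T,J,\beta)$, derive $(T\cup B,J\cup\{\psi(u)\},\beta')$.
We require that $B\subseteq S\setminus T$ is eligible, that $u$ is authorized for all of $B$, and that $\psi(u)\notin J$.
We also require that the partial plan $\beta'\cup(B\mapsto u)$ extends $\beta$, and satisfies every positive constraint between a step of $B$ and a step outside $T$.
\end{description}
Both rules preserve soundness, because parts with disjoint color sets have no user in common.
Hence a derivation of a state with $T=S$ yields a valid plan.

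Given a family $\FF$ of partial plans, a state is \emph{$\FF$-derivable} if it has a derivation in which every interface belongs to $\FF$.
There are at most $4^k|\FF|$ states with interfaces in $\FF$.
Thus the $\FF$-derivable states can be computed in time polynomial in $4^k|\FF|$, $n$ and $c$.

\subsection{Decomposing the Network}\label{sec:regions}

Fix a second coloring $\chi:U\to[k]$, and linear orders on $S$ and $U$.
Let $\ell=\lceil\log k\rceil$.
We use Lemma~\ref{lem:closure} with $d=2\ell+1$.
We can take $p=\ell^{O(1)}$ in general, and $p=O(1)$ if $\HH$ excludes a minor.

Suppose that lemma has produced $Z'$ and the sets $\Gamma(z)$.
A \emph{patch} over $Z'$ consists of
\begin{itemize}
\item a set $K$ of fewer than $\ell$ steps, with a color in $[k]$ prescribed for each;
\item a user $z\in Z'$; and
\item a set of requirements of the form $(\alpha(s),v)\in\rho$ or $(v,\alpha(s))\in\rho$, where $s\in K$, $v\in\Gamma(z)$ and $\rho$ is a positive relation.
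\end{itemize}
A \emph{solution} of the patch is an authorized partial plan $\alpha:K\to U$ that has the prescribed colors under $\chi$, meets the requirements, and satisfies the positive constraints within $K$.
Since $t$ is fixed, there are at most $|Z'|\cdot2^{\ell^{O(1)}}$ patches.
By using (T3) to fix one step at a time, we can find the lexicographically least solution of a patch, if there is one, in time $2^{O(\ell^2)}(n+c)^{O(1)}$.

We now build a tree of \emph{regions}.
Each region is a nonempty set $R\subseteq U$ with $|N_H(R)|\le2\omega$, and the root is $U$.
Given $R$, let $Z_0$ consist of $N_H(R)$, one user of $R$, and the bags provided by (T1).
For $i=0,\dots,\ell-1$, proceed as follows.
\begin{enumerate}
\item Obtain $Z_i'$ from $Z_i$ by Lemma~\ref{lem:closure}.
\item Obtain $Z_i''$ from $Z_i'$ by adding the users in the least solution of every solvable patch over $Z_i'$.
\item Apply (T2) to $Z_i''$, and let $Z_{i+1}$ be the union of the marked bags.
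\end{enumerate}
All three operations are performed in the whole of $H$.
The children of $R$ are the components of $H-Z_i$ that are contained in $R$, for all $i\in[\ell]$.
By (T2), each has at most $2\omega$ neighbors.

We have $|Z_0|=k^{O(1)}$, and each round multiplies the size by at most $2^{\ell^{O(1)}}$.
Hence there is an integer $\tau=(\log k)^{O(1)}$ such that every $Z_i$, and every set of marked bags, has at most $2^\tau$ elements.

A region at depth $j$ has at most $n/\ell^j$ users, so $\ell^j\le n$.
The sizes of the regions at depth $j$ sum to at most $\ell^jn$.
Therefore there are $O(n^2)$ regions, and the whole construction takes time $2^{O(k)}(n+c)^{O(1)}$.

\subsection{Encoding Interfaces}\label{sec:codes}

Suppose that $\pi_0$ is a valid plan and that $\chi$ is injective on $\pi_0(S)$.
Let $\pi$ be the lexicographically least authorized plan that satisfies all positive constraints and has $\chi\circ\pi=\chi\circ\pi_0$.
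Steps that share a user under $\pi$ also share one under $\pi_0$, so $\pi$ is valid.
We keep this plan fixed.
It is used only in the analysis.

\begin{Lem}\label{lem:small}
For any region and any $i<\ell$, let $K$ be a component of $G-\pi^{-1}(Z_i')$ with fewer than $\ell$ steps.
Then $\pi(K)\subseteq Z_i''$.
\end{Lem}

\begin{proof}
Any user in $\pi(K)$ sees all of $\pi(N_G(K))$ within distance $d$.
Hence $\pi(N_G(K))\subseteq\Gamma(z)$ for some $z\in Z_i'$.
Consider the patch on $K$ that prescribes the colors $\chi\circ\pi$, and whose requirements are the positive constraints between $K$ and $N_G(K)$, with the steps of $N_G(K)$ assigned by $\pi$.
The restriction $\pi|_K$ is a solution.
It is the least solution, since substituting a smaller one into $\pi$ would contradict the choice of $\pi$.
\end{proof}

Let $I=H[\pi(S)]$, with weights $w(u)=|\pi^{-1}(u)|$.
For $Y\subseteq\pi(S)$, let $\partial Y$ be the restriction of $\pi$ to $N_G(\pi^{-1}(Y))$.

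For a given region, call an index $i<\ell$ \emph{light} if $\pi$ assigns at most $k/\ell$ steps to $Z_{i+1}\setminus Z_i$.
These $\ell$ sets are disjoint, so every region has a light index.
Once the region and $i$ are chosen, a \emph{cluster} is a component of $I-Z_{i+1}$.

\begin{Lem}\label{lem:code}
Let $i$ be a light index of a region.
The following partial plans can be encoded in $O(\kappa k)$ bits:
\begin{enumerate}
\item[(a)] $\partial Y$, where $Y$ is a union of at most $3k/\tau$ clusters;
\item[(b)] the restriction of $\pi$ to $\pi^{-1}(W\cap Z_{i+1})$, where $W=X\cup\{v_1,\dots,v_m\}\subseteq\pi(S)$ satisfies~\eqref{eq:cut}.
\end{enumerate}
The decoder runs in polynomial time.
It is given the instance, the index $i$ and the sets constructed for the region, but not $\pi$.
\end{Lem}

\begin{proof}
(a) Write down $T=\pi^{-1}(Y)$, $\pi^{-1}(Z_i)$ and $\pi^{-1}(Z_i')$, using $3k$ bits.
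Each cluster lies in a component of $H-Z_{i+1}$, so its neighbors in $I$ are covered by two marked bags.
Name two such bags for each cluster in $Y$, using $O(\tau\cdot k/\tau)=O(k)$ bits.
The union of the named bags contains every value of $\partial Y$ and has size $k^{O(1)}$.
From now on, therefore, any value of $\partial Y$ can be named in $O(\ell)$ bits.

Every step of $N_G(T)$ is assigned to $Z_{i+1}$.
At most $k/\ell$ of them are assigned outside $Z_i$, and we name their users directly, using $O(k)$ bits.

It remains to describe the steps of $N_G(T)$ assigned to $Z_i$.
Let $G'$ consist of the components of $G-\pi^{-1}(Z_i')$ that have at least $\ell$ steps.
By Lemma~\ref{lem:small}, $T\subseteq V(G')$.
Greedily choose a maximal set of \emph{centers} at pairwise distance more than $2\ell$ in $G'$.
The balls of radius $\ell$ around the centers are disjoint and have at least $\ell$ steps each, so there are at most $k/\ell$ centers.
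For each remaining step $s$, take its first neighbor in $T$, and attach $s$ to the first center within distance $2\ell$ of that neighbor in $G'$.
The decoder can repeat all these choices without further information.

For a center $x$, let $D_x\subseteq Z_i$ be the set of users of the steps attached to $x$; we ignore centers with $D_x=\emptyset$.
The plan $\pi$ maps paths in $G'$ to walks that avoid $Z_i'$.
Hence $\pi(x)$ sees all of $D_x$ within distance $2\ell+1=d$.
By Lemma~\ref{lem:closure}, $|D_x|<p$ and $D_x\subseteq\Gamma(z)$ for some $z\in D_x$.
We name $z$ in $O(\ell)$ bits, list $D_x$ within $\Gamma(z)$ using $O(\log\ell)$ bits per element, and give the position in $D_x$ of each attached step's user in $O(\log p)$ bits.
Over all centers, this takes
\[ O\bigl(k+\min\{k,\,pk/\ell\}\log\ell+k\log p\bigr) \]
bits.
This is $O(k\log\log k)$ when $p=\ell^{O(1)}$, and $O(k)$ when $p=O(1)$.

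(b) Discard the users of $W$ outside $Z_{i+1}$, and renumber the remaining $v_j$ in order; this preserves~\eqref{eq:cut}.
Write down the domain and the set of steps assigned to $X$.
Name the user of each of the latter steps, and also the users $v_1,\dots,v_m$, in $\tau$ bits each.
So far, we have used $O(k)$ bits.
For each other step, write the index $j$ of its user in a prefix code, using $O(\log(j+1))$ bits.
By~\eqref{eq:cut}, the total is $O(\kappa k)$.
\end{proof}

Run both decoders, for every region and every index $i<\ell$, on all bit strings up to the length bound of Lemma~\ref{lem:code}.
Let $\FF_0$ consist of the partial plans that result, together with the empty one.
Let $\FF$ consist of all restrictions of consistent unions of at most four members of $\FF_0$.
Then $|\FF|\le2^{O(\kappa k)}n^{O(1)}$, and the construction of $\FF$ does not depend on $\pi$.

\subsection{Solving $\wsp{1}(\HH)$}

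Suppose that $\psi$ is injective on $\pi(S)$.
The \emph{state of} a set $Y\subseteq\pi(S)$ is $(\pi^{-1}(Y),\psi(Y),\partial Y)$.
If $Y_1$ and $Y_2$ are disjoint and nonadjacent in $I$, then joining their states gives the state of $Y_1\cup Y_2$.
If $u\in\pi(S)\setminus Y$, then adding $u$ with $B=\pi^{-1}(u)$ turns the state of $Y$ into that of $Y\cup\{u\}$.

\begin{Lem}\label{lem:derive}
Let $R$ be a region, and let $Y$ be a union of components of $I[R\cap\pi(S)]$ with $\partial Y\in\FF_0$.
Then the state of $Y$ is $\FF$-derivable.
\end{Lem}

\begin{proof}
We use induction on $|R|$.
Choose a light index $i$ of $R$, and write $Z=Z_{i+1}$.
Since $N_I(Y)\subseteq N_H(R)\subseteq Z$, the set $Y\setminus Z$ is a union of clusters.
Below, we consider only these clusters.
Each is a component of $I[R'\cap\pi(S)]$ for a child $R'$ of $R$, and its interface belongs to $\FF_0$ by Lemma~\ref{lem:code}(a).
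By induction, its state is $\FF$-derivable.

Order $Y$ by applying Lemma~\ref{lem:order} to $I[Y]$.
For a prefix $P$, let $N(P)$ be its neighborhood in $I[Y]$.
Let $Y_P$ consist of $P\cap Z$ and all clusters that meet $P\cup N(P)$.
Let $Y_P^*\subseteq Y_P$ be the union of the clusters that meet $N(P)$; there are at most $2k/\tau$ of these.

We claim that $\partial Y_P$ is a restriction of the union of
\begin{equation}\label{eq:three}
\partial Y,\qquad \pi|_{\pi^{-1}(N(P)\cap Z)}\qquad\text{and}\qquad\partial Y_P^*.
\end{equation}
All three belong to $\FF_0$, by assumption and by Lemma~\ref{lem:code}.
To prove the claim, let $ss'$ be an edge of $G$ with $v=\pi(s)\notin Y_P$ and $v'=\pi(s')\in Y_P$.
Note that $v\notin P$, since $P\subseteq Y_P$.
\begin{itemize}
\item If $v\notin Y$, then $s$ is in the domain of $\partial Y$.
\item If $v\in N(P)$, then $v\in Z$, because otherwise its cluster would lie in $Y_P$.
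\item Otherwise, $v\in Y\setminus(P\cup N(P))$, so $v'\notin P$.
Then $v'$ lies in a cluster that meets $P\cup N(P)$ and is not contained in $P$.
Being connected, this cluster meets $N(P)$.
Hence $s$ is in the domain of $\partial Y_P^*$.
\end{itemize}

Now let $P'=P\cup\{u\}$ be the next prefix.
The set $Y_{P'}$ is obtained from $Y_P$ by adding some new clusters, and also $u$ if $u\in Z$.
A new cluster misses $P\cup N(P)$, so it is adjacent neither to $Y_P$ nor to another cluster.
It contains $u$ or meets $N(P')$, so there are at most $2k/\tau+1\le3k/\tau$ new clusters.

Join their states to that of $Y_P$ one at a time.
Each resulting interface is the union of $\partial Y_P$ and the interface of a union of new clusters.
It belongs to $\FF$, by~\eqref{eq:three} and Lemma~\ref{lem:code}(a).
Finally, add $u$ if $u\in Z$.
We reach the state of $Y_{P'}$, whose interface belongs to $\FF$ by the claim.
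Since $Y_\emptyset=\emptyset$ and $Y_Y=Y$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Simplify the instance as in Section~\ref{sec:simplify}.
For each pair $\chi,\psi$ in a perfect hash family, construct $\FF$ and compute the $\FF$-derivable states.
Return a plan if one of these states has $T=S$.
The total time is $2^{O(\kappa k)}(n+c)^{O(1)}$, and any plan returned is valid.

Conversely, suppose there is a valid plan $\pi_0$.
Some subgraph from Lemma~\ref{lem:cover} contains $\pi_0(S)$, and some $\chi$ is injective on $\pi_0(S)$.
These determine the plan $\pi$ of Section~\ref{sec:codes}, and some $\psi$ is injective on $\pi(S)$.
Lemma~\ref{lem:derive}, with $R=U$ and $Y=\pi(S)$, shows that the algorithm succeeds for these choices.
\end{proof}

\section{Matrix Organizations}\label{sec:lower}

Consider a company with $m$ branches.
Each branch has a chain of $Q$ posts, and everyone in the $a$th post also reports to the $a$th specialist at the head office.
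The network $M_{m,Q}$ consists of $m$ disjoint paths with $Q$ vertices each, and $Q$ \emph{hubs}, where hub $a$ is adjacent to the $a$th vertex of every path.
Graphs of this kind are known in structural graph theory~\cite{Poh}.
Let $\mathcal{M}$ be the class of all $M_{m,Q}$.

This class has linear expansion.
In a depth-$d$ minor, a branch set without a hub is a subpath with at most $2d+1$ vertices, so it has at most $2d+3$ neighbors.
Choose one hub in each of the other branch sets.
If two of these branch sets are adjacent, their chosen hubs are at distance at most $4d+1$, so their indices differ by at most $4d+1$.
It follows that $\nabla_d(M_{m,Q})\le4d+3$.

\begin{Thm}\label{thm:lower}
Assume ETH, and let $\rho$ denote adjacency in the network.
\begin{enumerate}
\item[(a)] $\wsp{1}(\mathcal M)$ cannot be solved in time $2^{o(k\log\log k)}(n+c)^{O(1)}$, even if $n\le k$ and only the relations $\rho$ and $\ne$ are used.
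\item[(b)] $\wsp{2}(\mathcal M)$ cannot be solved in time $2^{o(k\log k)}(n+c)^{O(1)}$, even if every constraint has the form $(\rho,s,s')$, $(\ne,s,s')$ or $(=,s,S')$.
\end{enumerate}
\end{Thm}

\subsection{Reducing Satisfiability to Block Coloring}

An instance of {\sc Block Coloring} has $Q$ colors and $m$ \emph{blocks}, each consisting of $Q$ numbered \emph{tokens}.
It specifies a set of \emph{admissible} colorings for each block, and a set of \emph{conflicting} pairs of tokens.
The question is whether every block can be colored admissibly so that conflicting tokens receive different colors.

\begin{Lem}\label{lem:block}
Let $\varphi$ be a CNF formula with $L$ variables and clauses in total, in which each clause has at most three literals and each variable has at most three occurrences.
Let $b\ge1$ be an integer and $Q=16^b$, with $bQ\le L$.
We can construct $2^{O(L/b)}$ instances of {\sc Block Coloring} with $mQ=O(L/b)$, each in time $Q^{O(Q)}L^{O(1)}$, such that $\varphi$ is satisfiable if and only if one of them has a solution.
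\end{Lem}

\begin{proof}
Let $q=4^b$, and identify the colors with $[q]\times[q]$.
Divide the variables, and separately the clauses, into as few groups of size at most $bQ/6$ as possible.
There are $m=O(L/(bQ))$ groups.
Each occurrence of a variable in a clause belongs to one variable group and one clause group, and each group has at most $bQ/2$ occurrences.

Give each occurrence a color so that no group has more than $b$ occurrences of any color.
This can be done greedily: when an occurrence is reached, fewer than $Q/2$ colors are exhausted in each of its two groups.
Within each group, give the occurrences of each color distinct \emph{positions} in $[b]$.

A \emph{choice} for a variable group is a truth assignment to its variables; it \emph{flags} the occurrences whose literals are false.
A choice for a clause group flags one occurrence in each of its clauses.
Then $\varphi$ is satisfiable if and only if choices can be made so that no occurrence is flagged by both its groups.
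A choice \emph{writes} a word in $\{0,1\}^b$ on each color, with ones at the positions of the flagged occurrences of that color.

The \emph{lines} of a variable group are the sets $\{i\}\times[q]$, and those of a clause group are the sets $[q]\times\{j\}$.
For every group and each of its lines, guess the multiset of the $q$ words written on that line.
Since $2^b=\sqrt q$, the number of guesses is at most
\[ (q+1)^{2^b\cdot mq}=2^{O(mQ)}=2^{O(L/b)}. \]

Each guess gives one instance, with one block per group.
For each line, the block has $q$ tokens, labeled with the guessed words.
A coloring of the block is admissible if it maps the tokens of each line bijectively onto that line, and the labels thereby placed on the colors are the words written by some choice.

For an occurrence $e$ of color $a$, consider, in each of its two blocks, the tokens that belong to the line through $a$ and have a one at the position of $e$.
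Every such token in the variable block conflicts with every such token in the clause block.
The two lines meet only at $a$.
Thus, under admissible colorings, one of these pairs receives equal colors exactly when both groups flag $e$.
Hence a solution yields choices that witness the satisfiability of $\varphi$, and such choices yield a solution for the corresponding guess.
\end{proof}

\subsection{Reducing Block Coloring to WSP}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Let $\varphi$ be as in Lemma~\ref{lem:block}, with $L$ large, and let $Q=16^b$ be the largest power of $16$ not exceeding $\sqrt{\log L}$.
Then $b=\Theta(\log\log L)$.
Consider one of the resulting instances of {\sc Block Coloring}, and regard a coloring of a block as a function $[Q]\to[Q]$.

Guess the multiset of the $m$ block colorings used in a solution.
Since $Q^Q=L^{o(1)}$, there are at most $(m+1)^{Q^Q}=2^{o(L)}$ guesses.
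Label the paths of $M_{m,Q}$ with the guessed functions.
For each block $B$, create the following steps.
\begin{itemize}
\item For $a\in[Q]$, a step $w_{B,a}$, authorized for the $a$th vertex of each path whose label is admissible for $B$.
\item For $i\in[Q]$, a step $y_{B,i}$, authorized for one vertex of each path: the $\theta(i)$th, where $\theta$ is the label of that path.
\item For $i\in[Q]$, a step $x_{B,i}$, authorized for the hubs.
\end{itemize}
Impose the following constraints:
\begin{enumerate}
\item[(i)] $(\rho,w_{B,a},w_{B,a+1})$ for $a<Q$, and $(\rho,y_{B,i},x_{B,i})$ for $i\in[Q]$;
\item[(ii)] $(\ne,x_{B,i},x_{B',j})$ whenever token $i$ of $B$ conflicts with token $j$ of $B'$;
\item[(iii)] $\ne$ between any two $w$- or $y$-steps that belong to different blocks.
\end{enumerate}

In a valid plan, (i) forces the $w$-steps of $B$ to fill one path, whose label $\theta_B$ is admissible for $B$.
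By (iii), different blocks fill different paths.
There are only $m$ paths, so all are filled.
Hence (iii) also forces $y_{B,i}$ onto the path filled by $B$, and so $x_{B,i}$ is assigned to hub $\theta_B(i)$.
By (ii), the colorings $\theta_B$ form a solution.
Conversely, given a solution and the corresponding guess, we obtain a valid plan by giving each block its own path labeled with its coloring.

We have $k=3mQ=O(L/\log\log L)$ and $n=(m+1)Q\le k$.
Thus $k\log\log k=O(L)$, and there are $2^{o(L)}$ workflows in all.
An algorithm with the stated running time would decide $\varphi$ in time $2^{o(L)}$.

(b) Now let $Q$ be the largest power of $16$ not exceeding $\sqrt L$, so that $b=\Theta(\log L)$.
Instead of guessing a multiset, use one path for each of the $Q^Q$ functions.
Replace (iii) by the constraints $(=,y_{B,i},\{w_{B,1},\dots,w_{B,Q}\})$.
These force $y_{B,i}$ onto the path filled by $B$, and different blocks may now share a path.
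As before, the workflow is satisfiable exactly when the instance of {\sc Block Coloring} has a solution.
Here $k=O(L/\log L)$ and $n=2^{O(\sqrt L\log L)}$, so we would again decide $\varphi$ in time $2^{o(L)}$.
\end{proof}

The bound $2^{O(k)}$ for classes excluding a minor is also optimal under ETH, apart from trivial classes, since three users and separation of duty suffice to encode {\sc 3-Colorability}.

\section{Further Applications}\label{sec:apps}

\subsection{Constraint Expressions}

Theorem~\ref{thm:lower}(b) has a matching upper bound, which holds for all constraint expressions.

\begin{Cor}\label{cor:expr}
Let $\HH$ have polynomial expansion.
For networks in $\HH$, WSP with a constraint expression of length $c$ over $=,\rho_1,\dots,\rho_t$ can be solved in time $2^{O(k\log k)}(n+c)^{O(1)}$.
In particular, this bound holds for $\wsp{2}(\HH)$ and $\wsp{3}(\HH)$.
\end{Cor}

\begin{proof}
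The \emph{template} of a plan records which steps share a user, and which relations hold among the users involved.
These users span $O(k)$ edges of the network, so there are $2^{O(k\log k)}$ possible templates.
A template determines the truth value of the expression.
For each template that makes it true, the existence of an authorized plan with that template is an instance of $\wsp{1}(\HH)$.
\end{proof}

\subsection{Conditional Workflows and Departments}

A conditional workflow~\cite{CG} is built by serial, parallel and xor composition.
Each of its at most $2^k$ execution sets defines an ordinary workflow, obtained by restricting the constraints to that set.
It is \emph{weakly} satisfiable if one of these workflows is satisfiable, and \emph{strongly} satisfiable if all are.
Restriction changes neither the network nor the relations used, and does not increase the type of a constraint.
Hence Theorem~\ref{thm:main}, and the bounds for Types 2 and 3 in Corollary~\ref{cor:expr}, hold for both notions.
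So does Theorem~\ref{thm:lower}, which needs only one execution set.

We may also allow Type 1 constraints over an equivalence relation $\sim$, such as ``in the same department'', and its complement.
Add one vertex to the network for each department, adjacent to its members.
For each step $s$, add a step $s^*$ that is constrained to be assigned the department of the user of $s$.
Then $(\sim,s_1,s_2)$ becomes $(=,s_1^*,s_2^*)$, and $(\nsim,s_1,s_2)$ becomes $(\ne,s_1^*,s_2^*)$.
Theorem~\ref{thm:main} therefore applies with any fixed number of equivalence relations, provided the enlarged network belongs to $\HH$.

\section{Concluding Remarks}\label{sec:conclusion}

We have shown that unrestricted separation of duty can be combined with sparse relations between users without enumerating the partitions of the steps.
Under ETH, the optimal exponent for Type 1 constraints is $\Theta(k)$ when a minor is excluded, and $\Theta(k\log\log k)$ in the worst case over classes of polynomial expansion.
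For Types 2 and 3, that worst case is $\Theta(k\log k)$.
The constants in our algorithm are large, and we do not claim that it is practical.

\subsection{Related Work}

Wang and Li~\cite{WL} began the parameterized study of WSP.
Crampton, Gutin and Yeo~\cite{CGY} gave single-exponential algorithms for regular constraints and for organizational hierarchies; we have borrowed their notion of an eligible set.
Cohen \emph{et al.}~\cite{CCGGJ} solved WSP with arbitrary user-independent constraints in time $2^{O(k\log k)}n^{O(1)}$.
Seniority constraints were studied in~\cite{CCGJR}.
Constraint expressions originate in the work of Khan and Fong~\cite{KF} on relationship-based access control, and the use of templates appears in~\cite{CG}.
That our problems are fixed-parameter tractable at all follows from first-order model checking on classes of bounded expansion~\cite{DKT}.

Homomorphism, locally injective homomorphism and induced subgraph isomorphism are all special cases of $\wsp{1}(\HH)$.
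Single-exponential homomorphism algorithms are known for targets of bounded treewidth~\cite{FHK}, clique-width~\cite{Wah} and extended clique-width~\cite{DB}.
Carbonnel~\cite{Car} recently gave one for targets that exclude a topological minor; it does not address disequality constraints.
Subgraph isomorphism takes time $2^{O(k)}n$ in planar graphs~\cite{Dorn}, and Pilipczuk and Siebertz~\cite{PS} give a $2^{O(k\log k)}n^{O(1)}$ algorithm for classes excluding a minor.
Faster algorithms~\cite{FLMPPS,Ned} use separators that contain few vertices of the unknown solution, and we follow that idea.
In our setting, however, a separator with few users may still carry most of the steps, so we must bound the length of its description.

Several of our tools are adapted from earlier work.
Lemma~\ref{lem:prs} is a weighted form of the argument of Plotkin, Rao and Smith~\cite{PRS}; see Dvo\v{r}\'ak~\cite{Dvo} for weighted separators of this kind.
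Lemma~\ref{lem:closure} builds on the closure lemma of Drange \emph{et al.}~\cite{Dra}.
Lemma~\ref{lem:ast} follows Alon, Seymour and Thomas~\cite{AST}; the planar case is due to Djidjev~\cite{Dji}.
Negated sparse relations are rewritten as disequalities in~\cite{ANOS}, and our use of $\psi$ is color coding~\cite{AYZ}.
Guessing multiplicities in order to force a bijection is a device of Cygan \emph{et al.}~\cite{Cyg}.

\subsection{Future Work}

Our lower bounds concern one class of networks.
It would be interesting to characterize the classes of polynomial expansion for which $\wsp{1}(\HH)$ is single-exponential.
We also do not know the optimal exponent for arbitrary networks of bounded degree, or for Type 2 constraints when a minor is excluded.
Finally, Lemma~\ref{lem:small} applies only to one carefully chosen plan.
Our algorithm therefore does not count valid plans, and we leave the complexity of counting open.

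\begin{thebibliography}{99}\small

\bibitem{ANOS} M.~Abo Khamis, H.~Q. Ngo, D.~Olteanu, and D.~Suciu. Boolean tensor decomposition for conjunctive queries with negation. In \emph{ICDT}, 2019.

\bibitem{AST} N.~Alon, P.~Seymour, and R.~Thomas. A separator theorem for nonplanar graphs. \emph{J. Amer. Math. Soc.}, 3, 1990.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42, 1995.

\bibitem{Car} C.~Carbonnel. Faster algorithms for graph homomorphism via tractable constraint satisfaction. arXiv:2602.23000, 2026.

\bibitem{CCGGJ} D.~Cohen, J.~Crampton, A.~Gagarin, G.~Gutin, and M.~Jones. Iterative plan construction for the workflow satisfiability problem. \emph{J. Artif. Intell. Res.}, 51, 2014.

\bibitem{CCGJR} J.~Crampton, R.~Crowston, G.~Gutin, M.~Jones, and M.~S. Ramanujan. Fixed-parameter tractability of workflow satisfiability in the presence of seniority constraints. arXiv:1210.3978, 2012.

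\bibitem{CG} J.~Crampton and G.~Gutin. Constraint expressions and workflow satisfiability. arXiv:1301.3402, 2013.

\bibitem{CGY} J.~Crampton, G.~Gutin, and A.~Yeo. On the parameterized complexity and kernelization of the workflow satisfiability problem. \emph{ACM Trans. Inf. Syst. Secur.}, 16, 2013.

\bibitem{Cyg} M.~Cygan, F.~V. Fomin, A.~Golovnev, A.~S. Kulikov, I.~Mihajlin, J.~Pachocki, and A.~Soca{\l}a. Tight lower bounds on graph embedding problems. \emph{J. ACM}, 64, 2017.

\bibitem{DB} A.~Dadsetan and A.~A. Bulatov. Counting homomorphisms in plain exponential time. arXiv:1810.03087, 2018.

\bibitem{Dji} H.~N. Djidjev. Partitioning planar graphs with vertex costs: algorithms and applications. \emph{Algorithmica}, 28, 2000.

\bibitem{Dorn} F.~Dorn. Planar subgraph isomorphism revisited. In \emph{STACS}, 2010.

\bibitem{Dra} P.~G. Drange \emph{et al.} Kernelization and sparseness: the case of dominating set. In \emph{STACS}, 2016.

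\bibitem{Dvo} Z.~Dvo\v{r}\'ak. On weighted sublinear separators. \emph{J. Graph Theory}, 100, 2022.

\bibitem{DKT} Z.~Dvo\v{r}\'ak, D.~Kr\'al', and R.~Thomas. Testing first-order properties for subclasses of sparse graphs. \emph{J. ACM}, 60, 2013.

\bibitem{DN} Z.~Dvo\v{r}\'ak and S.~Norin. Strongly sublinear separators and polynomial expansion. \emph{SIAM J. Discrete Math.}, 30, 2016.

\bibitem{FHK} F.~V. Fomin, P.~Heggernes, and D.~Kratsch. Exact algorithms for graph homomorphisms. \emph{Theory Comput. Syst.}, 41, 2007.

\bibitem{FLMPPS} F.~V. Fomin, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering. In \emph{FOCS}, 2016.

\bibitem{FLMS} F.~V. Fomin, D.~Lokshtanov, N.~Misra, and S.~Saurabh. Planar $\mathcal F$-deletion: approximation, kernelization and optimal FPT algorithms. In \emph{FOCS}, 2012.

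\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.

\bibitem{KF} A.~A. Khan and P.~W.~L. Fong. Satisfiability and feasibility in a relationship-based workflow authorization model. In \emph{ESORICS}, 2012.

\bibitem{NSS} M.~Naor, L.~J. Schulman, and A.~Srinivasan. Splitters and near-optimal derandomization. In \emph{FOCS}, 1995.

\bibitem{Ned} J.~Nederlof. Detecting and counting small patterns in planar graphs in subexponential parameterized time. In \emph{STOC}, 2020.

\bibitem{NO} J.~Ne\v{s}et\v{r}il and P.~Ossona de Mendez. \emph{Sparsity: Graphs, Structures, and Algorithms}. Springer, 2012.

\bibitem{PS} M.~Pilipczuk and S.~Siebertz. Polynomial bounds for centered colorings on proper minor-closed graph classes. In \emph{SODA}, 2019.

\bibitem{PRS} S.~Plotkin, S.~Rao, and W.~D. Smith. Shallow excluded minors and improved graph decompositions. In \emph{SODA}, 1994.

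\bibitem{Poh} A.~C. Pohoata. Unavoidable induced subgraphs of large graphs. Senior thesis, Princeton University, 2014.

\bibitem{Wah} M.~Wahlstr\"om. New plain-exponential time classes for graph homomorphism. \emph{Theory Comput. Syst.}, 49, 2011.

\bibitem{WL} Q.~Wang and N.~Li. Satisfiability and resiliency in workflow authorization systems. \emph{ACM Trans. Inf. Syst. Secur.}, 13, 2010.

\end{thebibliography}

\appendix
\section{Proofs}

We begin with two separator lemmas.

\begin{Lem}\label{lem:prs}
Given $H\in\HH$ with $n$ vertices, positive integer weights $w$ and an integer $q\ge1$, we can find in time polynomial in $q$ and the input size a set $X$ with $w(X)\le w(V(H))/q$, and a tree decomposition of $H-X$ of width $(q+\log 2n)^{O(1)}$.
\end{Lem}

\begin{proof}
Replace $w(v)$ by $1+n\,w(v)/w(V(H))$.
The new weights are at least $1$ and sum to $2n$, and it suffices to make the new weight of $X$ at most $n/q$.
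Let $\varepsilon=1/(2q\lceil\log2n\rceil)$, and let $r=O(q\log^22n)$ be the least integer with $(1+\varepsilon)^r>2n$.

We recursively process pairs $(Y,\BB)$, where $Y$ is a connected vertex set.
The family $\BB$ consists of disjoint, pairwise adjacent sets outside $Y$, each adjacent to $Y$ and inducing a graph of radius at most $2r$.
We maintain $N(Y)\subseteq X\cup\bigcup\BB$.
Since $\BB$ is a clique minor of depth $2r$, we have $|\BB|\le2\nabla_{2r}(H)+1=r^{O(1)}$.
We start with $X=\emptyset$ and one pair $(Y,\emptyset)$ for each component $Y$ of $H$.

Choose $v\in Y$, and let $L_0,L_1,\dots$ be the distance layers from $v$ in $H[Y]$.
\begin{itemize}
\item Suppose $L_{2r+1}=\emptyset$.
Take $v$ together with a shortest path in $H[Y]$ from $v$ to a neighbor of each member of $\BB$.
This set has size $r^{O(1)}$.
Remove it from $Y$ and add it to $\BB$.
\item Suppose $L_{2r+1}\ne\emptyset$.
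Then some $i\in[2r]$ has $w(L_i)\le\varepsilon\min\{w(L_{<i}),w(L_{>i})\}$.
Otherwise, either the prefix weights or the suffix weights would grow by a factor $1+\varepsilon$ at least $r$ times, and so exceed $2n$.
Move $L_i$ from $Y$ to $X$, and charge its weight to the lighter side.
\end{itemize}
The bag for this call is $\bigcup\BB$.
We recurse on each component of what remains of $Y$, keeping the members of $\BB$ adjacent to it.

Each vertex outside $X$ enters a member of $\BB$ once, and that member is kept for as long as it has a neighbor in the current set $Y$.
Hence the bags form a tree decomposition of $H-X$, of width $r^{O(1)}$.
Whenever a vertex is charged, it pays at most $\varepsilon$ times its weight, and the weight of the set $Y$ containing it at least halves.
Thus $w(X)\le\varepsilon\cdot2n\log2n\le n/q$.
\end{proof}

\begin{Lem}\label{lem:ast}
Let $I$ have no $K_h$ minor, and let it have positive weights $w$ with sum $W$.
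There is a set $F$ with $\sum_{v\in F}\sqrt{w(v)}\le h^2\sqrt W$ such that every component of $I-F$ has weight at most $W/2$.
\end{Lem}

\begin{proof}
Give $v$ the \emph{cost} $\gamma(v)=\sqrt{w(v)}$, and let $\Delta=\sqrt W$.
Call a set \emph{heavy} if its weight exceeds $W/2$.
We may assume that $I$ has a heavy component.

We maintain a heavy connected set $Y$, and disjoint, connected, pairwise adjacent sets $B_1,\dots,B_j$ outside $Y$.
Each $B_i$ is adjacent to $Y$, together they cover $N(Y)$, and $\gamma(B_i\cap N(Y))\le h\Delta$.
These sets and $Y$ form a clique minor, so $j\le h-2$.
Initially, $Y$ is the heavy component and $j=0$.

For $v\in Y$, let $d_i(v)$ be the least cost of a path in $I[Y]$ from a neighbor of $B_i$ to $v$, counting both ends.
For $\theta_i\in(0,\Delta]$, let
\[ D_i=\{v\in Y: d_i(v)-\gamma(v)<\theta_i\},\qquad F_i=\{v\in D_i: d_i(v)\ge\theta_i\}. \]
If $\theta_i$ is uniformly random, then $v\in F_i$ with probability at most $\gamma(v)/\Delta$.
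So we can fix $\theta_i$ with $\gamma(F_i)\le W/\Delta=\Delta$.
The set $D_i$ contains all neighbors of $B_i$ in $Y$, and $B_i\cup D_i$ is connected.
Moreover, every vertex of $B_i\cup D_i$ with a neighbor in $Y\setminus D_i$ lies in $F_i$.

If $Y\setminus\bigcup_iF_i$ has no heavy component, take $F=N(Y)\cup\bigcup_iF_i$.
Otherwise, let $v$ be a vertex of its heavy component $Y_0$.
\begin{itemize}
\item If $v\notin D_i$ for some $i$, then $Y_0$ is disjoint from $D_i$.
Move $D_i$ from $Y$ to $B_i$.
\item Otherwise, $d_i(v)<\Delta$ for all $i$.
Let $B_{j+1}$ consist of $v$ and the corresponding cheapest paths, so that $\gamma(B_{j+1})\le h\Delta$.
If $Y\setminus B_{j+1}$ has no heavy component, take $F=N(Y)\cup B_{j+1}$.
If it has one, remove $B_{j+1}$ from $Y$.
\end{itemize}
Unless we have stopped, replace $Y$ by its heavy component and discard the sets $B_i$ not adjacent to it.
The invariant is preserved and $Y$ shrinks, so we eventually stop.
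At that point, $\gamma(F)\le(h-2)h\Delta+h\Delta\le h^2\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Start with unit weights, and perform $m=\lceil4k\log n\rceil$ rounds.
In each, apply Lemma~\ref{lem:prs} with $q=2k$, output $H-X$, and double the weights on $X$.
The final total weight is at most $n(1+1/(2k))^m\le ne^{m/(2k)}$.
If a set of at most $k$ vertices met $X$ in every round, one of its vertices would have weight at least $2^{m/k}$.
This is impossible, since $2^{m/k}>ne^{m/(2k)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
We maintain a partition of $Z'$ into \emph{parts}, starting with $Z'=Z$ divided into singletons.
Suppose some $u\notin Z'$ sees vertices of $p$ different parts within distance $2d$.
Choose a witnessing path to each, and add the vertices of these paths outside $Z'$ to $Z'$ as one new part.
This part has at most $2dp$ vertices and radius at most $2d$.

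After $j$ such rounds, the parts form a depth-$2d$ minor with $|Z|+j$ vertices and at least $pj$ edges.
Hence $pj\le(p/2)(|Z|+j)$, so $j\le|Z|$.
The process therefore stops with $|Z'|\le(2dp+1)|Z|$.
At that point, each $u\notin Z'$ sees fewer than $p$ parts within distance $2d$.
In particular, it sees fewer than $p$ vertices of $Z$, and at most $a=2dp^2$ vertices of $Z'$.

Define a graph $H'$ on $Z'$ by joining two vertices if they are connected in $H$ by a path of length at most $2d$ with no internal vertex in $Z'$.
Fix one such path for each edge.
An internal vertex of a path sees both its ends, so it lies on at most $a^2$ of the paths.
Thus any set of edges of $H'$ has a subset, containing at least a fraction $1/(1+2da^2)$ of them, whose paths are internally disjoint.
These form a depth-$2d$ minor of $H$.
It follows that every subgraph of $H'$ has average degree at most $p(1+2da^2)$.

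Order $Z'$ so that each vertex has at most this many earlier neighbors in $H'$.
Let $\Gamma(z)$ consist of $z$ and its earlier neighbors.
A set $D$ seen by one vertex within distance $d$ is a clique of $H'$, so $D\subseteq\Gamma(z)$ for its last element $z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:order}]
We order a weighted graph recursively.
Choose a separator that leaves components of at most half the total weight, list the components one after another, each ordered recursively, and put the separator last.
The neighborhood of any prefix is then contained in the union of the separators on one branch of the recursion.
Such a branch has at most $\log k+1$ levels.

In general, apply Lemma~\ref{lem:prs} to $I$ with $q=\tau$, obtaining a set $X_0$ of weight at most $k/\tau$.
The graph $I-X_0$ has treewidth $(\log k)^{O(1)}$, so we can order it using separators of that size.
Put $X_0$ at the end.
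For any prefix $P$, take $X=N(P)\cap X_0$.
The rest of $N(P)$ has $m=(\log k)^{O(1)}$ vertices, and~\eqref{eq:cut} follows with $\kappa=\log\log k$.

If $\HH$ excludes $K_h$ as a minor, order $I$ using the separators of Lemma~\ref{lem:ast}.
Take $X=\emptyset$, and list $N(P)$ as $v_1,\dots,v_m$ in order of nonincreasing weight.
Then
\[ \sum_{j=1}^m\sqrt{w(v_j)}\le h^2\sum_{i\ge0}\sqrt{k/2^i}=O(\sqrt k). \]
Hence $m=O(\sqrt k)$ and $w(v_j)=O(k/j^2)$.
Since $\sum_j\log(j+1)/j^2$ converges, \eqref{eq:cut} holds with $\kappa=1$.
\end{proof}

\end{document}
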